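# Feature-Invariant Best-Arm Identification with a Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Arm features allow best-arm identification (BAI) with a budget that scales with their dimension $d$ instead of the number of arms $K$. They also affect which arm is returned: two correct feature representations of the same arms can give an arm very different chances of winning. We ask whether the saving can be had without this side effect. We call an algorithm *feature-invariant* if the law of its recommendation depends only on the mean rewards. In Gaussian linear bandits with $d\ge2$ and gap $\Delta$, we show that the optimal budget of such an algorithm is $(d+\sqrt K)/\Delta^2$, up to powers of $\log K$. If the laws may differ by $\varepsilon$ in total variation, $\sqrt K$ is replaced by $\min\{\sqrt K,\ln(1/\varepsilon)\}$. Under exact invariance, static allocations need a budget of order at least $\sqrt{dK}/\Delta^2$. We also give a closed-form rule that is approximately invariant and never favors a worse arm over a better one.

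## 1 Introduction

In *fixed-budget (FB)* BAI, an agent pulls arms at most $B$ times and then recommends one. Without structure, finding an arm that leads by $\Delta$ takes a budget of order $K/\Delta^2$ (Mannor and Tsitsiklis, 2004; Even-Dar et al., 2006). When the mean rewards are linear in $d$ features, about $d/\Delta^2$ pulls suffice. Generalized Successive Elimination (`GSE`) of Azizi et al. (2021) achieves this by repeatedly fitting the linear model and discarding the worse half of the arms.

The features are usually chosen by an analyst, and many choices describe the same arms correctly. When the arms are suppliers, candidates, or treatments, this choice should not decide who wins. `GSE` has a curious property in this respect. Suppose that the noise is Gaussian, the feature vectors are distinct, $K$ is a power of two, and all means are zero. Negating the fitted parameter reverses the ranking, so each arm survives each stage with probability $1/2$. The winner is therefore exactly uniform, whatever the features are.

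This neutrality does not extend to other means. Take four arms with features $(1,-1)$, $(1,0)$, $(1,1)$, $(0,0)$ and parameter $(1,0)$. The first three arms are tied, and the second feature is irrelevant. For a large budget, the first stage keeps arm 2 and one of its neighbors, and the second stage is a fair coin flip. So the winning probabilities tend to $(\frac14,\frac12,\frac14,0)$. An arm doubles its chances by having the median value of an irrelevant feature. Maximizing a single least-squares fit has the opposite bias, with limit $(\frac12,0,\frac12,0)$.

We ask whether features can reduce the budget *without changing the law of the recommendation*. They can, at an additive cost of about $\sqrt K/\Delta^2$. We give an elimination algorithm whose decisions are made by coins, where the features help to toss each coin but do not affect its bias (Section 3). We analyze it in Section 4. In Section 5, we prove a lower bound that matches up to logarithmic factors and holds already for $d=2$. We also show that static allocations can be polynomially worse. Section 6 gives a simple rule for the case where approximate invariance is enough, and Section 7 discusses earlier work.

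## 2 Problem Formulation

The arm set is $\mathcal A=[K]$. An instance consists of a known feature matrix $X\in\mathbb R^{K\times d}$ of rank $d$, with rows $x_i^\top$, and an unknown $\theta_*\in\mathbb R^d$. We assume that $2\le d\le K$ and that the mean rewards $\mu=X\theta_*$ lie in $[0,1]^K$. A pull of arm $i$ returns $\mu_i$ plus independent $\mathcal N(0,1)$ noise. The difference between the two largest means is $\Delta_{\min}$.

An algorithm with budget $B$ receives $X$, makes at most $B$ pulls, and returns an arm $\zeta$. It may be adaptive and randomized, and it is measurable in all of its inputs. We call it

- **$(\Delta,\delta)$-accurate** if $\zeta$ is optimal with probability at least $1-\delta$ whenever $\Delta_{\min}\ge\Delta$;
- **$\varepsilon$-invariant** if, for any two instances with the same $\mu$, the laws of $\zeta$ are within $\varepsilon$ in total variation;
- **invariant** if it is $0$-invariant;
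- **static** if the number of pulls of each arm is a deterministic function of $X$.

Algorithms that ignore $X$ are invariant. We write $c,C,C_0,C_1$ for positive absolute constants and $\Phi$ for the standard normal distribution function. The notation $\tilde O,\tilde\Theta$ hides powers of $\log K$.

We use one fact about designs. For every $X$, there is a set of at most $3d$ arms such that each $x_i$ is a linear combination of their features, with a coefficient vector of Euclidean norm at most $1$ (Bhaskara et al., 2023, Theorem 3.6). A *pilot of size $n$* pulls each of these arms $n$ times. Its least-squares mean estimates satisfy
$$\hat\mu\sim\mathcal N(\mu,\Sigma),\qquad \max_i\Sigma_{ii}\le 1/n, \tag{1}$$
where $\Sigma$ is known.

## 3 Invariant Successive Elimination

Our algorithm, Invariant Successive Elimination (`ISE`), is given in Algorithm 1. It interacts with the arms only through a subroutine $\mathtt{Test}(S,\tau,w,\delta')$. With probability at least $1-\delta'$, the test says *yes* if $\max_{i\in S}\mu_i\ge\tau+w$, and *no* if $\max_{i\in S}\mu_i\le\tau-w$. `ISE` first locates the optimal mean and then halves the arm set.

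> **Algorithm 1** `ISE`
>
> **Input:** $\Delta,\delta\in(0,1)$
>
> **Initialization:** $[\underline\mu,\overline\mu]\gets[0,1]$, $\ \mathcal A_1\gets\mathcal A$, $\ r\gets\lceil\log_{4/3}(2/\Delta)\rceil$, $\ s\gets\lceil\log_2K\rceil$
>
> 1. **Localization.** For $t=1,\dots,r$, set $w\gets(\overline\mu-\underline\mu)/4$ and run $\mathtt{Test}(\mathcal A,\underline\mu+2w,w,2^{t-r-2}\delta)$. On *yes*, increase $\underline\mu$ by $w$. On *no*, decrease $\overline\mu$ by $w$.
> 2. **Elimination.** For $t=1,\dots,s$, draw a uniformly random $S\subseteq\mathcal A_t$ of size $\lceil|\mathcal A_t|/2\rceil$. If $|\mathcal A_t|=1$ or $\mathtt{Test}(S,\underline\mu-\Delta/4,\Delta/4,\delta/(2s))$ says *yes*, set $\mathcal A_{t+1}\gets S$. Otherwise set $\mathcal A_{t+1}\gets\mathcal A_t\setminus S$.
> 3. **Output** the arm in $\mathcal A_{s+1}$.

It remains to build a test whose answer has a law that does not depend on $X$. Let
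$$\ell=\lceil\log_4(16K)\rceil,\qquad \kappa=4^{-\ell},\qquad m=\ell2^\ell\le8\ell\sqrt K .$$
For given $S$, $\tau$, and $w\le1$, let $a=w/(5\sqrt\ell)$ and $n=\lceil C_1\ell^5/w^2\rceil$, where $C_1$ is large. Define
$$g(u)=\Phi\Big(\frac{u-\tau}{a}\Big),\qquad f(u)=\Phi\Big(\frac{u-\tau}{\sqrt{a^2+1/n}}\Big),\qquad p=\frac1{2K}\sum_{i\in S}f(\mu_i).$$
If $Y$ is the average of $n$ pulls of arm $i$, then $\mathbf E\,g(Y)=f(\mu_i)$. The number $p$ does not depend on the features. It is at least $1/(4K)$ in the *yes* case and much smaller in the *no* case. We separate the two cases with the polynomial
$$P=\prod_{\nu\in\{2,4,\dots,2^\ell\}}F_\nu^{\,2^\ell/\nu},\qquad\text{where}\quad F_\nu(\sin^2\phi)=\Big(\frac{\sin\nu\phi}{\nu\sin\phi}\Big)^2. \tag{2}$$
Since $F_\nu$ is a polynomial of degree $\nu-1$, the degree of $P$ is at most $m$.

Algorithm 2 tosses a coin whose bias is an affine function of $P(p)$. There $P[\alpha_0,\dots,\alpha_k]$ denotes a divided difference, and $C_0$ is the constant in Lemma 1 below.

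> **Algorithm 2** $\mathtt{Coin}(S,\tau,w)$
>
> 1. **Order.** Draw an integer $k\ge0$ with probability $2^{-k-1}$. If $k>m$, set $W=\bar W=0$ and go to Line 6.
> 2. **Pilot.** Run a pilot of size $n$ to obtain estimates $\hat\mu_{i,0}$.
> 3. **Exploration.** For $j=1,\dots,k$, draw $I_j\in S$ with probability $q_j(i)\propto g(\hat\mu_{i,j-1})+\kappa$. Pull it in two batches of size $n$, with averages $Y_j$ and $Y'_j$. Compute $\hat\mu_{i,j}$ by least squares from the pilot and the *first* batches so far.
> 4. **Estimation.** With $\alpha_j=\frac1{2K}\sum_{i\in S}g(\hat\mu_{i,j})$, set
> $$U_j=\frac{g(Y'_j)-g(\hat\mu_{I_j,j-1})}{2Kq_j(I_j)},\qquad W=2^{k+1}P[\alpha_0,\dots,\alpha_k]\prod_{j=1}^kU_j .$$
> 5. **Averaging.** Let $\bar\theta$ be the least-squares estimate from *all* pulls in this call. Set $\bar W=\mathbf E[W\mid k,I_1,\dots,I_k,\bar\theta]$.
> 6. **Output** heads with probability $\frac12+\frac{\bar W}{4C_0}$.

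$\mathtt{Test}(S,\tau,w,\delta')$ tosses $\lceil128C_0^2\ln(1/\delta')\rceil$ such coins, each with fresh pulls. It says *yes* if the fraction of heads is below $\frac12+\frac1{8C_0}$.

Line 6 is essential. The law of $\bar W$ depends on the features, although its mean does not. The law of a coin, on the other hand, is determined by its mean.

## 4 Upper Bound

### 4.1 Analysis

**Theorem 1.** *`ISE` is invariant and $(\Delta,\delta)$-accurate. Let $M=C\Delta^{-2}\ell^6\ln(\ell/\delta)$. On every instance, the number of pulls $N$ always satisfies*
$$N\le M\,(d+\ell\sqrt K). \tag{3}$$
*Moreover, for every $\varepsilon\in(0,1)$,*
$$\Pr\big(N>M(d+\ln(1/\varepsilon))\big)\le\varepsilon. \tag{4}$$

By (3), a budget $B$ allows the error probability
$$\delta=\ell\exp\Big(-\frac{B\Delta^2}{C\ell^6(d+\ell\sqrt K)}\Big).$$
Apart from logarithms, this is the guarantee of `GSE` with $d+\sqrt K$ in place of $d$. Unlike `GSE`, our algorithm takes the target gap as an input. If we stop `ISE` at the budget in (4) and return an arbitrary arm, it is $2\varepsilon$-invariant and $(\Delta,\delta+\varepsilon)$-accurate.

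The coin biases and the random splits are symmetric in the arms. So `ISE` also gives arms with equal means exactly equal chances.

### 4.2 Proof Sketch

The proof rests on three lemmas, all proved in Appendix A. The first says that $P$ separates the two cases and varies slowly on a logarithmic scale.

**Lemma 1.** *For $x\in(0,\frac12]$, we have $1-8x/\kappa\le P(x)\le\kappa/x$. There is a constant $C_0$ such that, for all $x\in[0,\frac12]$ and $k\ge0$,*
$$\frac{|P^{(k)}(x)|}{k!}\le\frac{C_0\,\kappa\,(80\ell)^k}{(x+\kappa)^{k+1}} .$$

The statistic $W$ estimates a random term of Newton's interpolation formula for $P(p)$. The nodes are chosen adaptively, but the formula still ends after $m$ terms.

**Lemma 2.** *On every instance, $\mathbf E\,W=P(p)$.*

We cannot use $W$ as a probability, since it is very large when many batches disagree with the fitted model. Line 5 removes this problem. The disagreements are regression residuals, and conditioning on the sufficient statistic averages over them. The adaptive choice of arms distorts their law, but only by a factor $e^{O(k\ell)}$, which an $\ell$-th moment bound absorbs.

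**Lemma 3.** *$\bar W$ can be computed without knowing $\theta_*$, and it always satisfies $|\bar W|\le2C_0$.*

So each coin lands heads with probability exactly $\frac12+P(p)/(4C_0)$. Theorem 1 follows by adding up the failure probabilities and the costs of the tests.

## 5 Lower Bounds

### 5.1 Analysis

**Theorem 2.** *Let $\Delta\le1/10$ and $\varepsilon\in[0,1)$. Every $\varepsilon$-invariant and $(\Delta,1/8)$-accurate algorithm has budget*
$$B\ge\frac c{\Delta^2}\Big(d+\min\Big\{\sqrt K,\ \frac{\ln(1/\varepsilon)}{\ln K}\Big\}\Big).$$

We combine this with Theorem 1, applied with $\delta=1/16$ and with $\varepsilon/2$ in (4).

**Corollary 1.** *For $\Delta\le1/10$ and $\varepsilon\in[0,1/8]$, the smallest budget of an $\varepsilon$-invariant and $(\Delta,1/8)$-accurate algorithm is*
$$\tilde\Theta\left(\frac{d+\min\{\sqrt K,\ \ln(1/\varepsilon)\}}{\Delta^2}\right).$$

Thus exact invariance costs only logarithmic factors when $K\le d^2$. For larger $K$, the budget grows as $\sqrt K$, even with two features. An exponentially small $\varepsilon=e^{-d}$ costs only logarithmic factors for every $K$.

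Without invariance, a static G-optimal allocation already achieves the budget $\tilde O(d/\Delta^2)$. With invariance, static allocations lose a polynomial factor.

**Theorem 3.** *Let $\Delta\le1/10$. Every static, invariant, and $(\Delta,1/8)$-accurate algorithm has budget $B\ge c\sqrt{dK}/\Delta^2$.*

For $K=d^2$, this is $cd^{3/2}/\Delta^2$, while `ISE` needs $\tilde O(d/\Delta^2)$. We do not claim that Theorem 3 is tight.

### 5.2 Proof Sketch

For fixed features, output probabilities are very smooth functions of the means.

**Lemma 4.** *Fix an algorithm, a matrix $X$, an arm $i$, and vectors $\mu,v$ in the column space of $X$. Suppose that the pulled arms $I_1,I_2,\dots$ always satisfy $\sum_jv_{I_j}^2\le2T$. Then the probability of returning $i$ under the means $\mu+tv$ extends to an entire function $G(t)$ with $|G(t)|\le\exp(T(\operatorname{Im}t)^2)$.*

Every affine line in $\mathbb R^K$ lies in a two-dimensional subspace. So an invariant algorithm defines a single function of $\mu$ that has this smoothness along *every* line. We show that such a function is close to a polynomial of degree $O(B\Delta^2)$. Accuracy makes this polynomial detect one raised coordinate among many, which requires degree of order $\sqrt K$. The next lemma is a version of this argument that tolerates errors.

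**Lemma 5.** *There is a constant $b_0$ such that the following holds for $b\ge b_0$ and $\varepsilon\le b^{-\sqrt b}$. Let $F:[-5,5]^b\to[0,1]$ be measurable, and assume that*

*(a) $F\ge7/8$ on $[-1,1]^b$, and $F\le1/8$ on $4e_i+[-1,1]^b$ for each $i\in[b]$;*

*(b) for all $\xi\in[-1,1]^b$ and $u\in\{0,4\}^b$, there is an entire function $G_{\xi,u}$, measurable in $\xi$, such that $|G_{\xi,u}(t)|\le\exp(T(\operatorname{Im}t)^2)$ on $\mathbb C$ and $|F(\xi+tu)-G_{\xi,u}(t)|\le\varepsilon$ for $t\in[-1,1]$.*

*Then $T\ge\sqrt b/200$.*

Appendix B proves both lemmas and derives Theorems 2 and 3.

## 6 A Closed-Form Rule

`ISE` has large constants and evaluates a Gaussian integral in Line 5 of Algorithm 2. When approximate invariance is enough, a simpler rule is available.

Fix $\beta>0$ and a number of rounds $R$. In each round, run a fresh pilot of size $\lceil4\beta^2\rceil$, with $\hat\mu$ and $\Sigma$ as in (1). Then stop and return arm $i$ with probability
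$$\pi_i=\frac{\exp\big(\beta\hat\mu_i-\beta^2\Sigma_{ii}/2-1/4\big)}{\sum_{j}\exp\big(\beta\hat\mu_j-\beta^2\Sigma_{ij}\big)} .$$
If no round returns an arm, return a uniformly random one.

**Theorem 4.** *This rule is well defined and has budget $3dR\lceil4\beta^2\rceil$. On every instance, there is a $\rho\le2^{-R}$ such that, for all arms $i$,*
$$\Pr(\zeta=i)=(1-\rho)\frac{e^{\beta\mu_i}}{\sum_je^{\beta\mu_j}}+\frac\rho K .$$

The proof is in Appendix C. The features enter the law only through the scalar $\rho$. So the rule is $2^{-R}$-invariant, and it errs with probability at most $Ke^{-\beta\Delta_{\min}}+2^{-R}$. It also preserves order exactly: $\mu_i\ge\mu_j$ implies $\Pr(\zeta=i)\ge\Pr(\zeta=j)$. Taking $\beta=\ln(16K)/\Delta$ and $R=4$ shows that this weaker form of impartiality costs only $\tilde O(d/\Delta^2)$. For $\varepsilon$-invariance, the budget scales with $d\ln(1/\varepsilon)$, compared with $d+\ln(1/\varepsilon)$ for `ISE`.

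## 7 Related Work

We are not aware of earlier work on invariance of a recommendation to the feature representation.

**FB BAI.** Sequential halving (Karnin et al., 2013) and other unstructured algorithms are invariant, with budgets at least linear in $K$. These are the only invariant FB BAI algorithms that we know of. `GSE` (Azizi et al., 2021), `Peace` (Katz-Samuels et al., 2020), and `OD-LinBAI` (Yang and Tan, 2022) use features and come with no such guarantee. By Theorem 2, no accurate algorithm with budget $\tilde O(d/\Delta^2)$ can be invariant when $K$ is much larger than $d^2$.

Balagopalan et al. (2026) show that a fixed budget is no harder than fixed confidence, up to logarithmic factors. Under invariance, fixed and expected budgets separate. By (4), the expected number of pulls can be $\tilde O(d/\Delta^2)$, while a hard cap must be $\Omega(\sqrt K/\Delta^2)$.

**Fairness and replicability.** Joseph et al. (2016) require that, with high probability, no round favors a worse arm over a better one. Replicable bandit algorithms (Esfandiari et al., 2023) repeat their actions, with high probability, when the rewards are resampled. Both notions keep the features fixed. We compare different features and constrain only the final recommendation.

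**Exact sampling.** The closest work in spirit is on Bernoulli factories (Keane and O'Brien, 1994). Dughmi et al. (2017) use them to sample exactly from the softmax of unknown means, in order to obtain exact incentive compatibility. Their sampler uses no features and takes a random number of samples, polynomial in the number of options on average. Our samplers use linear structure, and the $\sqrt K$ term comes from the hard cap on their cost.

**Techniques.** The last step of Lemma 5 is the symmetrization argument of Nisan and Szegedy (1994), which Beals et al. (2001) applied to quantum search. In our setting, invariance is what produces the polynomial. Products such as (2) go back to Ingham (1934), and $P$ is a fast decreasing polynomial in the sense of Ivanov and Totik (1990). Sampling one term of a series is a standard debiasing device (Rhee and Glynn, 2015). So is conditioning on a sufficient statistic after adaptive selection (Cohen and Sackrowitz, 1989). Lemma 3 uses the recursive residuals of Brown et al. (1975). The Gaussian correction in Section 6 is related to the penalty method of Ceperley and Dewing (1999).

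## 8 Conclusions

Features can reduce the budget of BAI from $K/\Delta^2$ to $\tilde O((d+\sqrt K)/\Delta^2)$ while having no effect on the law of the winner. This is optimal up to logarithmic factors, and so is our trade-off for approximate invariance. Our algorithms rely on Gaussian noise of known variance, and we have not optimized the powers of $\log K$. Other noise models, generalized linear models, and the optimal dependence on a very small $\delta$ remain open.

## A Upper Bound Proofs

**Proof of Lemma 1.** Write $H=2^\ell$, so that $\kappa=H^{-2}$. For $|z|\le3/4$, let $\phi=\arcsin\sqrt z$, with the principal square root. On the disc of radius $\sqrt{3/4}$ we have $|\arcsin'|\le2$, and hence $|\phi|\le2\sqrt{|z|}$. We use the identity
$$\frac{\sin\nu\phi}{\nu\sin\phi}=\frac1\nu\sum_{j=0}^{\nu-1}\cos\big((\nu-1-2j)\phi\big). \tag{5}$$

For real $x\in(0,\frac12]$, it gives $0\le F_\nu(x)\le1$ and $F_\nu(x)\ge1-\nu^2\phi^2$. Therefore
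$$P(x)\le F_H(x)\le\frac\kappa x,\qquad P(x)\ge1-\sum_\nu H\nu\phi^2\ge1-2H^2\phi^2\ge1-\frac{8x}\kappa .$$

By Cauchy's estimate, the derivative bound follows once we show that
$$|P(z)|\le\frac{C_0\kappa}{x+\kappa}\qquad\text{whenever}\quad|z-x|\le\frac{x+\kappa}{80\ell}. \tag{6}$$
All such $z$ satisfy $|z|\le3/4$.

*Case $x<\kappa$.* Here $|z|\le2\kappa$ and $|\phi|^2\le8\kappa$. Since $|\cos y|\le e^{|y|^2/2}$, (5) gives $|F_\nu(z)|\le e^{\nu^2|\phi|^2}$. So $|P(z)|\le e^{2H^2|\phi|^2}\le e^{16}$, and (6) holds.

*Case $x\ge\kappa$.* Here $|z-x|\le x/(40\ell)$, so $|z|\ge x/2$ and
$$|\operatorname{Im}\phi|\le2|\sqrt z-\sqrt x|\le\frac{2|z-x|}{\sqrt x}\le\frac{\sqrt x}{20\ell}.$$
Both $|\sin y|$ and $|\cos y|$ are at most $e^{|\operatorname{Im}y|}$. So (2) and (5) give
$$|F_\nu(z)|\le e^{2\nu|\operatorname{Im}\phi|}\min\{1,\ 1/(\nu^2|z|)\}.$$
In the product (2), the exponential factors contribute at most $e^{2H\ell|\operatorname{Im}\phi|}\le e^{H\sqrt x/10}$.

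The minima contribute at most $2e^{-H\sqrt{|z|}/3}$. This is trivial if $H\sqrt{|z|}<2$. Otherwise some $\nu\in\{2,\dots,H\}$ in the product has $2\le\nu\sqrt{|z|}<4$, and its minimum alone contributes at most $4^{-H/\nu}\le4^{-H\sqrt{|z|}/4}$.

Together, $|P(z)|\le2e^{-H\sqrt x/10}\le C_0/(1+H^2x)$, which is (6). ∎

**Proof of Lemma 2.** Imagine that the loop in Line 3 runs forever, independently of the order drawn in Line 1. Let $\mathcal F_j$ be generated by the pilot, the arms $I_1,\dots,I_j$, and their first batches. The second batches affect neither the nodes nor later arm choices. So, in expectation, we may replace each $U_j$ by
$$\tilde U_j=\frac{f(\mu_{I_j})-g(\hat\mu_{I_j,j-1})}{2Kq_j(I_j)},\qquad\text{which satisfies}\quad\mathbf E[\tilde U_j\mid\mathcal F_{j-1}]=p-\alpha_{j-1}.$$
Thus $\mathbf E\,W=\sum_{k=0}^mc_k$, where $c_k=\mathbf E\big[P[\alpha_0,\dots,\alpha_k]\prod_{j\le k}\tilde U_j\big]$.

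Define $\rho_k=\mathbf E\big[P[\alpha_0,\dots,\alpha_{k-1},p]\prod_{j\le k}\tilde U_j\big]$, so that $\rho_0=P(p)$. Divided differences satisfy
$$P[\alpha_0,\dots,\alpha_{k-1},p]=P[\alpha_0,\dots,\alpha_k]+(p-\alpha_k)\,P[\alpha_0,\dots,\alpha_k,p].$$
Multiply by $\prod_{j\le k}\tilde U_j$, substitute $p-\alpha_k=\mathbf E[\tilde U_{k+1}\mid\mathcal F_k]$, and take expectations. This gives $\rho_k=c_k+\rho_{k+1}$. Since $\deg P\le m$, we have $\rho_{m+1}=0$, and the sum telescopes to $P(p)$. ∎

**Proof of Lemma 3.** Fix $k\le m$ and let $D_j=Y'_j-\hat\mu_{I_j,j-1}$.

*Step 1: a pointwise bound on $W$.* The Hermite–Genocchi formula states that a divided difference of order $k$ is the average of the $k$-th derivative, divided by $k!$, over a uniformly random convex combination of the nodes. We apply it to $P$ and to $x\mapsto1/(x+\kappa)$, whose divided difference is $(-1)^k/\prod_{j=0}^k(\alpha_j+\kappa)$. With Lemma 1, this gives
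$$|P[\alpha_0,\dots,\alpha_k]|\le\frac{C_0\kappa(80\ell)^k}{\prod_{j=0}^k(\alpha_j+\kappa)}\le\frac{C_0(80\ell)^k}{\prod_{j=0}^{k-1}(\alpha_j+\kappa)}. \tag{7}$$

Next, $\Phi'(y)/(\Phi(y)+\kappa)\le3\sqrt\ell$ for all real $y$. For $|y|\le\sqrt{2\ln(1/\kappa)}$, this follows from the Mills ratio bound $\Phi'(y)/\Phi(y)\le1+|y|$. For other $y$, we have $\Phi'(y)\le\kappa$. So $\ln(g+\kappa)$ is Lipschitz with constant $\lambda=3\sqrt\ell/a=15\ell/w$.

Since $2Kq_j(i)\ge(g(\hat\mu_{i,j-1})+\kappa)/(\alpha_{j-1}+\kappa)$, it follows that
$$|U_j|\le(\alpha_{j-1}+\kappa)\big(e^{\lambda|D_j|}-1\big).$$
Let $h=\lambda\sqrt{32\ell/n}$. For large $C_1$, we have $h\le1/(640e^3\ell)$. For $y\ge0$, convexity gives $e^{hy}-1\le h(e^y-1)\le2he^{y^2}$. We take $y=|D_j|\sqrt{n/(32\ell)}$ and use (7) to get
$$|W|\le2C_0\,(320\ell h)^k\exp\Big(\frac{n\|D\|_2^2}{32\ell}\Big). \tag{8}$$

*Step 2: the conditional expectation.* Fix $\mathbf i=(i_1,\dots,i_k)\in S^k$. Let $Q$ be the law of the rewards in the nonadaptive experiment that runs the pilot and then pulls two batches of each $i_j$. In Algorithm 2, the rewards on the event $(I_1,\dots,I_k)=\mathbf i$ have density $\Lambda=\prod_jq_j(i_j)$ with respect to $Q$. Therefore
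$$\bar W=\frac{\mathbf E_Q[W\Lambda\mid\bar\theta]}{\mathbf E_Q[\Lambda\mid\bar\theta]}. \tag{9}$$
Under $Q$, the rewards follow a Gaussian linear model with a fixed design. They are the sum of the fitted values, which are determined by $\bar\theta$, and an independent residual vector whose law does not involve $\theta_*$. So (9) is a ratio of known Gaussian integrals over the residual. Also, $q_j(i)\ge\kappa/(2K)\ge e^{-3\ell}$, and so
$$e^{-3\ell k}\le\Lambda\le1. \tag{10}$$

*Step 3: the law of $D$ under $Q$.* The vector $D$ is linear in the rewards and has mean zero for every parameter. Hence it is a function of the residual and is independent of $\bar\theta$.

Write $D_j=(Y'_j-Y_j)+Z_j$, where $Z_j=Y_j-\hat\mu_{i_j,j-1}$. The differences $Y'_j-Y_j$ are independent with variance $2/n$. Each $Z_j$ has variance at most $2/n$, by (1) and because additional data only reduce least-squares variances.

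The $Z_j$ are also uncorrelated. Indeed, for $j'<j$, the variable $Z_{j'}$ is a linear function of the data behind $\hat\mu_{\cdot,j-1}$ and has mean zero for every parameter. So it is uncorrelated with that least-squares estimate, and it is independent of $Y_j$.

It follows that $\operatorname{Cov}(D)\preceq(8/n)I$, and therefore
$$\mathbf E_Q\exp\big(n\|D\|_2^2/32\big)\le2^{k/2}. \tag{11}$$

*Step 4: conclusion.* We apply Jensen's inequality to (9), and then use (10), (8), and (11):
$$|\bar W|^\ell\le e^{3\ell k}\,\mathbf E_Q\big[|W|^\ell\mid\bar\theta\big]\le e^{3\ell k}(2C_0)^\ell(320\ell h)^{k\ell}\,2^{k/2}.$$
Thus $|\bar W|\le2C_0(640e^3\ell h)^k\le2C_0$ for all $\mathbf i$ and $\bar\theta$. ∎

**Proof of Theorem 1.** *Invariance.* By Lemmas 2 and 3, given the past, each coin lands heads with probability $\frac12+P(p)/(4C_0)$. This depends only on $(\mu,S,\tau,w)$. Apart from the coins, `ISE` uses neither features nor rewards. So the law of $\zeta$ is a function of $\mu$.

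*Tests.* If $\max_{i\in S}\mu_i\ge\tau+w$, then $p\ge1/(4K)\ge4\kappa$, and Lemma 1 gives $P(p)\le1/4$. If $\max_{i\in S}\mu_i\le\tau-w$, then $1/n\le a^2$ gives $p\le e^{-w^2/(4a^2)}\le e^{-6\ell}\le\kappa/32$, and so $P(p)\ge3/4$. In both cases, the bias is on the correct side of $\frac12+\frac1{8C_0}$ by at least $\frac1{16C_0}$. By Hoeffding's inequality, the test fails with probability at most $\delta'$.

*Accuracy.* The failure probabilities in Algorithm 1 sum to at most $\delta$. Suppose that no test fails. Then the optimal mean stays in $[\underline\mu,\overline\mu]$, and the final length of this interval is at most $\Delta/2$. If $\Delta_{\min}\ge\Delta$, all other means are at most $\underline\mu-\Delta/2$. So each elimination test says *yes* exactly when $S$ contains the optimal arm, and that arm is returned.

*Cost.* The margins and confidence levels follow a deterministic schedule. Index the scheduled coins by $\iota$, with batch sizes $n_\iota$ and orders $k_\iota$. Localization step $t$ has margin at least $(4/3)^{r-t}\Delta/8$. Hence
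$$M_0:=\sum_\iota n_\iota\le\frac{C\ell^5}{\Delta^2}\Big(\sum_{j\ge0}\big(\tfrac34\big)^{2j}\big(j+\ln\tfrac4\delta\big)+s\ln\tfrac{2s}\delta\Big)\le\frac M6,$$
for a suitable constant in $M$. Coin $\iota$ uses at most $n_\iota(3d+2\min\{k_\iota,m\})$ pulls. Since $m\le8\ell\sqrt K$, this gives (3), after enlarging that constant.

For (4), let $\bar k=\sum_\iota n_\iota k_\iota/M_0$, so that $N\le M_0(3d+2\bar k)$. By convexity,
$$\mathbf E\,e^{\bar k/2}\le\sum_{k\ge0}2^{-k-1}e^{k/2}\le3.$$
So $\bar k\le2\ln(3/\varepsilon)$ with probability at least $1-\varepsilon$. On this event, $N\le6M_0(d+\ln(1/\varepsilon))$. ∎

## B Lower Bound Proofs

We use two classical inequalities (DeVore and Lorentz, 1993, Chapter 4). Let a polynomial of degree at most $D$ be bounded by $1$ in absolute value on $[-1,1]$. By Markov's inequality, its derivative is bounded by $D^2$ there. By Bernstein's inequality, it is bounded by $(1+\sqrt2)^D$ on the unit circle, so its coefficients are at most $3^D$ in absolute value.

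**Proof of Lemma 4.** Let $y_j$ be the $j$-th reward, $A=\sum_jv_{I_j}(y_j-\mu_{I_j})$, and $V=\sum_jv_{I_j}^2\le2T$. By a change of measure, the probability in question is
$$G(t)=\mathbf E_\mu\big[\mathbf 1\{\zeta=i\}\,e^{tA-t^2V/2}\big].$$
For complex $t$ with real part $x$ and imaginary part $y$, the exponential has modulus $e^{xA-x^2V/2}\,e^{y^2V/2}$. The first factor is a likelihood ratio and has mean one. The second is at most $e^{Ty^2}$. This gives the bound. It also shows that $A$ has all exponential moments, so $G$ is entire. ∎

**Proof of Lemma 5.** Let $D=\lfloor\sqrt b/10\rfloor$. For large $b$, it suffices to rule out $T\le D/10$, so assume that this holds.

*Step 1: smoothing.* Let $\xi$ have independent coordinates, each the average of $2D+2$ independent uniform variables on $[-1,1]$. The density of a coordinate is $2D$ times continuously differentiable. For $j\le2D$, its $j$-th derivative has $L^1$ norm at most $(2D+2)^j$.

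Extend $F$ by zero, and let $\bar F(y)=\mathbf E\,F(\xi+y)$. Then $\bar F$ is $C^{2D}$, and its partial derivatives of order $j\le2D$ are bounded by $(2D+2)^j$. Let $Q$ be its Taylor polynomial of degree $D$ at the origin.

*Step 2: $Q$ approximates $\bar F$ on $\{0,4\}^b$.* Fix $u\in\{0,4\}^b$, and define
$$\bar G(t)=\mathbf E\,G_{\xi,u}(t),\qquad \psi(t)=\bar F(tu)-\bar G(t).$$
By Cauchy's estimate on circles of radius $2$, the $j$-th Taylor coefficient of $\bar G$ at any real point is at most $e^{4T}2^{-j}$ in absolute value. On $[-1,1]$, we have $|\psi|\le\varepsilon\le b^{-10D}$ and, for large $b$,
$$\frac{|\psi^{(2D)}|}{(2D)!}\le\big(4b(2D+2)\big)^{2D}+e^{4T}\le2b^{4D}.$$
So the Taylor polynomial of $\psi$ of degree $2D-1$ at $0$ is bounded by $3b^{-6D}$ on $[-b^{-5},b^{-5}]$. By the coefficient bound above, each of its coefficients of order at most $D$ is bounded by
$$3^{2D}\,b^{5D}\cdot3b^{-6D}=3(9/b)^D.$$

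Now $Q(u)$ is the sum of the Taylor coefficients of $t\mapsto\bar F(tu)$ up to order $D$, while $\bar G(1)$ is the sum of all Taylor coefficients of $\bar G$. Therefore, for large $b$,
$$|Q(u)-\bar F(u)|\le3(D+1)(9/b)^D+e^{4T}2^{-D}+\varepsilon\le0.01 .$$

*Step 3: symmetrization.* Let $h(x)=\mathbf E\,Q(u)$, where each $u_i$ independently equals $4$ with probability $x$ and $0$ otherwise. Then $h$ is a polynomial of degree at most $D$, and $|h-\frac12|\le0.51$ on $[0,1]$.

By (a), $h(0)\ge0.865$. At $x=1/b$, exactly one coordinate of $u$ is nonzero with probability at least $1/e$. So (a) also gives $h(1/b)\le1-\frac7{8e}+0.01\le0.69$. Hence $|h'|\ge0.17b$ somewhere in $[0,1]$. But Markov's inequality gives $|h'|\le1.02D^2\le0.0102b$, a contradiction. ∎

**Proof of Theorem 2.** *The term $d$.* Let the first $d$ arms be the standard basis and the others be zero. Let $\theta_*=(\frac12+\Delta,\frac12,\dots,\frac12)$. Some arm $j\in\{2,\dots,d\}$ is pulled at most $B/(d-1)$ times in expectation. Raise its mean to $\frac12+2\Delta$. The KL divergence between the two experiments is at most $2\Delta^2B/(d-1)$. Accuracy forces their total variation distance to be at least $3/4$. By Pinsker's inequality, $B\ge(d-1)/(2\Delta^2)$.

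*The second term.* Let
$$b=\min\big\{K-1,\ \lfloor(\ln(1/\varepsilon)/\ln K)^2\rfloor\big\},$$
with $b=K-1$ if $\varepsilon=0$. If $b<b_0$, the second term is bounded by a constant, and the first bound suffices. Otherwise $\varepsilon\le b^{-\sqrt b}$, and we apply Lemma 5.

Choose a block of $b$ arms that excludes arm $K$. For $y\in[-5,5]^b$, let $\mu(y)$ give mean $\frac12+\Delta y_i$ to the $i$-th arm of the block, $\frac12+2\Delta$ to arm $K$, and $\frac12$ to all other arms. These means lie in $[0,1]$.

For $j\le d$, let $X(v_1,\dots,v_j)$ be the matrix whose columns are the first $d$ linearly independent vectors in the list $v_1,\dots,v_j,e_1,\dots,e_K$. Its column space contains $v_1,\dots,v_j$. Let $F(y)$ be the probability of returning arm $K$ with features $X(\mu(y))$ and means $\mu(y)$.

On $[-1,1]^b$, arm $K$ leads by at least $\Delta$. On $4e_i+[-1,1]^b$, the $i$-th arm of the block does. So accuracy gives (a).

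For (b), let $v=\mu(u)-\mu(0)$, so that $\mu(\xi+tu)=\mu(\xi)+tv$ and $\|v\|_\infty\le4\Delta$. Let $G_{\xi,u}$ be the function in Lemma 4 for arm $K$, the features $X(\mu(\xi),v)$, and this line. It has the required growth with $T=8B\Delta^2$. By $\varepsilon$-invariance, it is within $\varepsilon$ of $F(\xi+tu)$ on $[-1,1]$.

Lemma 5 now gives $8B\Delta^2\ge\sqrt b/200$. Averaging the two lower bounds proves the theorem. ∎

**Proof of Theorem 3.** For $d=2$, the claim follows from Theorem 2. Otherwise let $J=\lfloor(d-1)/2\rfloor\ge d/4$ and $b=\lfloor(K-1)/J\rfloor$. If $b<b_0$, then $K=O(d)$, and Theorem 2 again suffices. So assume that $b\ge b_0$, and choose $J$ disjoint blocks of $b$ arms that exclude arm $K$. The vector $\mu(0)$ of the previous proof is the same for all blocks.

Call a block *light* if, for all vectors $v,v'$ supported on it, some feature matrix has $\mu(0),v,v'$ in its column space and leads to at most $B/J$ pulls in that block.

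A light block exists. If not, choose a violating pair for each block, and take a feature matrix whose column space contains $\mu(0)$ and all of these pairs. This is possible because $2J+1\le d$. Its allocation gives more than $B/J$ pulls to each block, which exceeds the budget.

We repeat the previous proof on a light block. For each $(\xi,u)$, we use the matrix that lightness provides for $v=\mu(u)-\mu(0)$ and $v'=\mu(\xi)-\mu(0)$. Lemma 4 now applies with $T=8B\Delta^2/J$. By exact invariance, $G_{\xi,u}(t)=F(\xi+tu)$ on $[-1,1]$. In particular, the Taylor coefficients of $G_{\xi,u}$ are limits of difference quotients of $F$, so $G_{\xi,u}$ is measurable in $\xi$. Lemma 5 gives
$$B\Delta^2\ge\frac{J\sqrt b}{1600}\ge c\sqrt{dK}. \qquad∎$$

## C Proof for the Closed-Form Rule

**Proof of Theorem 4.** By (1) and the Cauchy–Schwarz inequality, $\beta^2|\Sigma_{ij}|\le1/4$ for all $i,j$. So $\pi_i$ equals $e^{\beta\hat\mu_i}/\sum_je^{\beta\hat\mu_j}$ times a factor in $[e^{-5/8},1]$. Hence $\frac12\le\sum_i\pi_i\le1$. The rule is thus well defined, and the probability $\rho$ that no round returns an arm is at most $2^{-R}$.

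Reweighting the law of $\hat\mu$ by $\exp(\beta(\hat\mu_i-\mu_i)-\beta^2\Sigma_{ii}/2)$ shifts its mean by $\beta\Sigma e_i$. This shift cancels the correction in the denominator of $\pi_i$, so
$$\mathbf E\,\pi_i=e^{\beta\mu_i}\cdot e^{-1/4}\,\mathbf E\Big[\frac1{\sum_je^{\beta\hat\mu_j}}\Big].$$
Only the first factor depends on $i$. So, given that a round returns an arm, it returns arm $i$ with probability $e^{\beta\mu_i}/\sum_je^{\beta\mu_j}$. The rounds are independent, and the claim follows. ∎
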